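# Single-Pass Private Multiparty Classification Needs Almost Linearly Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of communication are needed to learn a classifier privately from data held by different parties. Rajkumar and Agarwal [1] replaced the one-shot averaging of local classifiers by an iterative exchange of noisy gradients. We show that iteration is unavoidable, for computational reasons. We allow each message to be any efficient, differentially private function of the transcript and of a fresh batch of one party's data, of any polynomial size. Under the learning with errors assumption, two parties then need $d^{1-\beta}$ rounds, for every $\beta>0$, to find a linear classifier with error $1/d$ on separable data in $\{0,1\}^d$. One round suffices if either privacy or efficiency is dropped. No constant number of rounds suffices even when the margin is inverse polynomial and any classifier may be output. For general convex losses in high dimension we determine the optimal rate: $R$ rounds give excess risk $\Theta(1/R)$ for Lipschitz losses and $\Theta(1/R^2)$ for smooth losses.

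## 1 Introduction

When several hospitals or banks learn a common classifier, local computation is usually cheap and coordination is expensive. It is therefore natural to let each party do as much as it can alone, and to communicate rarely. Pathak et al [2] take this to the extreme by averaging locally trained classifiers. Rajkumar and Agarwal [1] observed that the guarantees of this method depend on how the data is divided. They removed the dependence by exchanging noisy gradients over many iterations.

This leaves open whether the iterations are necessary. Information-theoretically they are not. Each party can publish one private synthetic data set that preserves the error of every linear classifier [3], though the known methods take exponential time. A lower bound must therefore use privacy and efficiency together, and it must cover messages that look nothing like gradients or local models.

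In this paper we prove such lower bounds for single-pass protocols, in which every message is computed from a fresh batch of data. Assuming the hardness of learning with errors (LWE), we show the following for two parties.

1. Learning a linear classifier on $\{0,1\}^d$ takes $d^{1-\beta}$ rounds for every $\beta>0$, and $d/\mathrm{polylog}(d)$ rounds under subexponential LWE (Theorem 5.1).
2. With margin $d^{-3}$ and arbitrary output classifiers, no constant number of rounds suffices. Under subexponential LWE, $\Omega(\log d/\log\log d)$ rounds are needed (Theorem 5.3).
3. For general convex losses, no efficient local computation improves on the worst-case rate of accelerated noisy gradient descent by more than a constant factor (Theorem 6.1).

All three follow from one simulation theorem. The parties' data forms a chain of locks, and each round opens at most one of them.

**Organization of the paper.** Section 2 gives the model and reviews earlier work. Section 3 describes the construction, and Section 4 shows what privacy forces on it. Section 5 derives the bounds on generalization error, and Section 6 treats convex losses. The proofs are in the appendix.

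## 2 Preliminaries and Background

Asymptotics are in the dimension $d$, which is taken sufficiently large. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(d)$. A *test* is an efficient algorithm with a one-bit output, and $\mathrm{negl}(d)=d^{-\omega(1)}$. Real numbers are carried to polynomially many bits, which changes the probabilities below negligibly.

### 2.1 Differential Privacy

We need differential privacy [4] only against efficient observers, as in [5].

**Definition.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if, for every polynomial size bound and all large $d$, every test $C$ within that bound and all data sets $D,D'$ differing in one record satisfy
$$\Pr[C(\mathcal A(D))=1]\le e^\epsilon\Pr[C(\mathcal A(D'))=1]+\delta .$$

Ordinary $(\epsilon,\delta)$-differential privacy implies this condition, as does the variant used in [1].

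### 2.2 Learning with Errors

For an integer $m$, let $q\le 2m^2$ be the least prime above $m^2$. An LWE sample with secret $\boldsymbol\sigma\in\mathbb Z_q^m$ is
$$(\mathbf a,\ \boldsymbol\sigma^\top\mathbf a/q+e \bmod 1),\qquad \mathbf a\text{ uniform in }\mathbb Z_q^m,\quad e\sim\mathcal N(0,m^{-2}).$$

**Definition.** A function $m=m(d)$ with $\log^2 d\le m\le d$ is *admissible* if no test has non-negligible advantage in distinguishing $\mathrm{poly}(d)$ LWE samples, with a common uniform secret, from uniform samples.

The standard LWE assumption, which is supported by worst-case lattice reductions [6, 7], makes $\lceil d^c\rceil$ admissible for every $c\in(0,1)$. Its subexponential form makes some $m=\mathrm{polylog}(d)$ admissible. Throughout, $m$ is admissible.

### 2.3 Multiparty Classification

Parties $P_0$ and $P_1$ draw records from unknown distributions $\mathcal Q_0$ and $\mathcal Q_1$. A third party seeks a classifier with small error on $\mathcal Q=(\mathcal Q_0+\mathcal Q_1)/2$. A linear classifier predicts $+1$ when $\mathbf w^\top\mathbf x\ge0$ and $-1$ otherwise. A distribution on $\{0,1\}^d\times\{\pm1\}$ has *margin* $\gamma$ if some $\mathbf w\ne\mathbf 0$ satisfies $y\mathbf w^\top\mathbf x\ge\gamma\sqrt d\,\|\mathbf w\|_2$ on its support.

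**Definition.** An $R$-round *single-pass protocol* starts from a public random string $\Pi_0$. In round $t$, each party $P_k$ draws a fresh batch $D_{k,t}$ of $n$ records and, using fresh coins, publishes $\mathcal A_{k,t}(\Pi_{t-1},D_{k,t})$. Appending both messages to $\Pi_{t-1}$ gives $\Pi_t$. The output is a function of $\Pi_R$, and $N=2Rn$ is the total number of records.

- The protocol is *efficient* if $N=\mathrm{poly}(d)$ and all these maps are efficient.
- It is *private* if the maps $\mathcal A_{k,t}(\Pi,\cdot)$ are $(\epsilon,\delta)$-private, uniformly in $k,t,\Pi$, with $\epsilon=O(\log d)$ and $\delta\le1/(Nd)$.

A party may run any private training procedure on its batch, with any polynomial number of local steps. The model also covers many parties that come from two populations and each speak once: merge those of the same population and round. Secure aggregation is covered when each population's aggregate is private on its own.

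Noise sampled only once, such as $\boldsymbol\eta^k$ in [1], can be placed in $\Pi_0$ when each message is private for every value of that noise. Thus the algorithm of [1], run on disjoint batches, is a single-pass protocol. Reusing a batch in a later round is not covered; Section 5 explains why.

### 2.4 Related Work

Smith et al [8] asked whether private distributed learning needs interaction. Dagan and Feldman [9] proved that one round does not suffice for linear classification when each party holds a single record, and left the case of several rounds open. Joseph et al [10] separated forms of interaction in that model using pointer-chasing tasks. These bounds are information-theoretic, and by [3] no such bound holds for our problem. The optimization lower bounds of [11, 12] restrict the parties to specified operations or oracles.

Computational lower bounds for privacy originate with Dwork et al [13]. Hardness is known for particular output formats, such as synthetic data [14] and coresets [15]. The closest work to ours is that of Kowalczyk et al [16, 17]. They show that a single private summary of any format cannot efficiently answer certain cryptographically defined queries.

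We borrow several ideas. Switching to data that many keys decrypt alike is the principle of hash proof systems [18]. Security after a key is disclosed appears in incompressible encryption [19], with bounded storage in the role that privacy has here. The hybrid and second-moment argument for Theorem 4.1 adapts [16, 17], and Proposition 3.1 is a variant of the extended-LWE reduction in [7]. Alternating the links of a chain between two parties comes from [20, 11], and using quadratic threshold functions on lattice ciphertexts comes from [21].

## 3 A Hard Family of Multiparty Classification Problems

### 3.1 Basic Idea

The data of $P_0$ reveals a key $\mathbf s_1$. The data of $P_1$ reveals a key $\mathbf s_2$, but only to someone who knows $\mathbf s_1$. The data of $P_0$ reveals $\mathbf s_3$ to someone who knows $\mathbf s_2$, and so on. An accurate classifier must depend on the last key.

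A *key* is a vector $\mathbf s=(\mathbf u,\mathbf v)\in\mathbb Z_q^{2m}$ with $\mathbf u\in\mathbb Z_q^m$, $\mathbf v\in\{\pm1\}^m$ and $v_1=1$. A *string* is a vector $\mathbf c\in\mathbb Z_q^{2m}$, and $\mathcal U$ is the uniform distribution on strings. Let $\nu_0$ be the law of
$$\lfloor q/2+qe+\xi_2+\dots+\xi_m\rceil \bmod q, \tag{1}$$
where $e\sim\mathcal N(0,2/m)$ and the $\xi_l$ are uniform on $[-\frac12,\frac12]$, all independent. Let $\nu$ be $\nu_0$ conditioned on $[q/3,2q/3]$. To draw a *masked* string $\mathbf c\sim\mathcal M_{\mathbf s}$, draw $\tau\sim\nu$ and choose $\mathbf c$ uniformly subject to $\mathbf s^\top\mathbf c=\tau \pmod q$.

### 3.2 Hiding the Data: Attempt 1

Masked strings look uniform to a party that does not know $\mathbf s$. One might conclude that its message is useless. This reasoning fails because the key is disclosed later. The party could simply forward its strings and wait for the key.

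### 3.3 Hiding the Data: Attempt 2

Forwarding a string violates privacy. To show that every efficient substitute does too, we generate the data before choosing the key.

**Proposition 3.1.** For $\mathbf S\in\mathbb Z_q^{m\times m}$ there is an efficiently samplable distribution $\mathcal R_{\mathbf S}$ on strings, depending on $\mathbf S$ alone, with the following property. If $\mathbf S$ and $\mathbf v$ are uniform and independent, then $\mathbf s=(-\mathbf S^\top\mathbf v,\mathbf v)$ is a uniform key. For $n=\mathrm{poly}(d)$, no test distinguishes $(\mathbf s,\mathcal R_{\mathbf S}^n)$ from $(\mathbf s,\mathcal M_{\mathbf s}^n)$ with non-negligible advantage.

One message can now be examined under $2^{m-1}$ different keys. Before using this, we assemble the chain.

**Definition.** A *chain* of length $r$ and width $\kappa$, both $\mathrm{poly}(d)$, consists of independent uniform keys $\mathbf s_1,\dots,\mathbf s_r$ and efficient randomized maps that generate *links* $L_0,\dots,L_r$.

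- $L_0$ is generated from $\mathbf s_1$.
- For $j\ge1$, $L_j$ is generated from $\kappa$ fresh strings drawn from $\mathcal M_{\mathbf s_j}$ and, if $j<r$, from $\mathbf s_{j+1}$.
- If these strings are drawn from $\mathcal U$ instead, $L_j$ is called *blank*. The law of a blank link must not depend on the keys.

Each record of $P_k$ is a fixed efficient randomized function of fresh independent links $L_j$ with $j\equiv k\pmod 2$.

**The chain for classification.** A *block* is a pair $z=(\mathbf c,\ell)$ of a string and an integer $0\le\ell<2mq$. Represent $\mathbf s$ and $\mathbf c$ by integers in $[0,q)$, and define over the integers
$$T_{\mathbf s}(z)=\mathbf s^\top\mathbf c-q\ell,\qquad H_{\mathbf s}=\{z:T_{\mathbf s}(z)=0\},\qquad G=2mq^2 .$$
Then $|T_{\mathbf s}|\le G$, and $2G^2\le m^{11}$ for large $m$. When $q$ divides $\mathbf s^\top\mathbf c$, exactly one $\ell$ puts $z$ in $H_{\mathbf s}$. So a uniform block lies in $H_{\mathbf s}$ with probability exactly $1/G$. A *masked block* has $\mathbf c\sim\mathcal M_{\mathbf s}$ and uniform $\ell$, and never lies in $H_{\mathbf s}$. We write $T_j,H_j$ for $T_{\mathbf s_j},H_{\mathbf s_j}$.

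---

**Procedure 1** Links (a chain of width 1)

- $L_0=z_1$, uniform on $H_1$.
- $L_j=(z_j,z_{j+1})$ for $1\le j<r$. Draw $z_{j+1}$ uniformly. If $z_{j+1}\in H_{j+1}$, draw $z_j$ uniformly. Otherwise draw $z_j$ masked with $\mathbf s_j$.
- $L_r=z_r$, masked with $\mathbf s_r$.

---

Blank links consist of independent uniform blocks, so this is a chain. For $1\le j<r$, the link $L_j$ has two further properties.

- **(a)** If $z_j\in H_j$, then $z_{j+1}\in H_{j+1}$.
- **(b)** It lies in $H_j\times H_{j+1}$ with probability $G^{-2}$, and is conditionally uniform there.

## 4 Privacy Analysis

An efficient private message hides whether its input was masked, even from someone who is later given the key.

**Theorem 4.1.** Let $\mathcal A$ be an efficient $(\epsilon,\delta)$-private algorithm on $n=\mathrm{poly}(d)$ strings, with $\epsilon=O(\log d)$. For a uniform key $\mathbf s$ and every test $C$,
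$$\big|\Pr[C(\mathbf s,\mathcal A(\mathcal M_{\mathbf s}^n))=1]-\Pr[C(\mathbf s,\mathcal A(\mathcal U^n))=1]\big|\le nq\delta+\mathrm{negl}(d).$$

The proof turns any larger advantage into an attack on one record, by running $C$ with many keys on the same message.

**Application to our setting.** The test in Theorem 4.1 knows the key, so it can run the entire remainder of a protocol. This lets us replace locked links by blank ones round after round, at additive cost.

**Theorem 4.2.** Let $\Pi$ be the transcript of an efficient private single-pass protocol with fewer than $r$ rounds, run on a chain of length $r$ and width $\kappa$. There is a random transcript $\Pi'$ such that:

1. $(\Pi',\mathbf s_1,\dots,\mathbf s_{r-1})$ is independent of $\mathbf s_r$.
2. Every test that is given all $r$ keys distinguishes $\Pi$ from $\Pi'$ with advantage at most $r\kappa q/d+\mathrm{negl}(d)$.

## 5 Generalization Analysis

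The following is our main result. In it, $P_0$ holds all the positive examples and $P_1$ all the negative ones.

**Theorem 5.1.** Let $r\ge3$ be odd with $rm^{11}\le d$. Consider any efficient private single-pass protocol that has fewer than $r$ rounds and outputs a linear classifier. There are distributions $\mathcal Q_0,\mathcal Q_1$ on $\{0,1\}^d\times\{\pm1\}$ such that $\mathcal Q$ has margin $\gamma=d^{-2}m^{-11r}$ and, with probability $1-o(1)$, the output has error greater than $1/d$.

The proof encodes the links as linear inequalities between quadratic polynomials. Property (a) makes the inequalities feasible, and property (b) forces any accurate solution to depend on $\mathbf s_r$.

Taking $m=\lceil d^{\beta/12}\rceil$ gives the bound $d^{1-\beta}$, and $m=\mathrm{polylog}(d)$ gives $d/\mathrm{polylog}(d)$. The result carries over to the population form of the objective in [1].

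**Corollary 5.2.** In the setting of Theorem 5.1, let $\phi$ be the logistic or hinge loss, let $0<\lambda\le\gamma^2/d^2$, and put
$$J(\mathbf w)=\mathbf E_{\mathcal Q}\,\phi(y\mathbf w^\top\mathbf x/\sqrt d)+\tfrac\lambda2\|\mathbf w\|_2^2 .$$
With probability $1-o(1)$, the output satisfies $J(\mathbf w)\ge\min J+1/(2d)$.

For long chains the margin in Theorem 5.1 is exponentially small. For short chains we can keep it polynomial and also allow any output.

**Theorem 5.3.** Let $r\ge3$ be odd with $m^{11r}\le d$. Then Theorem 5.1 holds with margin $d^{-3}$, even if the protocol may output an arbitrary Boolean circuit as its classifier.

### Are All the Hypotheses Necessary?

Known results show that Theorem 5.1 fails if any one restriction on the protocol is removed.

- **Privacy.** The parties publish their examples in one round, and the third party solves a linear program.
- **Efficiency.** In one round, each party publishes private synthetic data that is accurate to $o(1/d)$ for all halfspaces [3]. This needs $\mathrm{poly}(d)$ records.
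- **Few rounds.** The rescaled perceptron uses polynomially many statistical queries [22, 23]. Each can be answered privately from a fresh batch.
- **A single pass.** Parties that keep secret state can run that learner inside a constant-round secure computation [24]. The transcript is then private in the sense of Section 2.1.

## 6 Optimal Rates for Convex Losses

For general convex losses, Theorem 4.2 gives polynomial lower bounds with all parameters polynomially bounded. The protocol now outputs $\mathbf w$ in the unit ball of $\mathbb R^d$, and its risk is $\mathbf E_{x\sim\mathcal Q}f(\mathbf w;x)$.

**Theorem 6.1.** Let $r\ge3$ and $(rm)^{25}\le d$. There are convex subsets $K_x$ of the unit ball, indexed by records $x$ of at most $d$ bits, such that $\mathrm{dist}(\mathbf w,K_x)$ is computable to any precision in polynomial time and the following holds. For every efficient private single-pass protocol with fewer than $r$ rounds, there are $\mathcal Q_0,\mathcal Q_1$ with optimal risk zero on which, with probability $1-o(1)$, the output has

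1. risk at least $1/(6r)$ for the 1-Lipschitz loss $\mathrm{dist}(\mathbf w,K_x)$, and
2. risk at least $1/(32r^2)$ for the 1-smooth loss $\frac12\mathrm{dist}(\mathbf w,K_x)^2$.

The geometry is the chain of [11, 12], with each link hidden among exponentially many decoys. List decoding keeps the loss efficiently computable. Standard methods give the matching upper bounds.

**Proposition 6.2.** For efficiently computable convex 1-Lipschitz losses on $\mathbb R^d$, an efficient $(1,0)$-private single-pass protocol has expected excess risk $O(1/R)$ after $R=\mathrm{poly}(d)$ rounds. For convex 1-smooth losses with efficiently computable gradients of norm at most 2 on the unit ball, the bound is $O(1/R^2)$.

**Comparison with the algorithm of [1]:** The protocol in Proposition 6.2 uses the perturbed gradients of [1] with an accelerated update. Under standard LWE, for $R\le d^{1/26}$, no other choice of efficient private messages improves its worst-case rate by more than a constant factor.

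## 7 Conclusion

Efficient single-pass protocols for private multiparty learning must iterate, whatever polynomial amount of data and local computation the parties have. Linear classification needs almost linearly many rounds, and accelerated noisy gradients are optimal for general convex losses.

Two questions remain open here. Our bound for linear classifiers with inverse polynomial margin is at best nearly logarithmic. We also have no bound for protocols that reuse data but must be private against unbounded observers.

## Appendix

### Proof of Proposition 3.1

Let $\mathbf i_1,\dots,\mathbf i_m$ be the standard basis. To sample $\mathcal R_{\mathbf S}$, draw $\mathbf a\in\mathbb Z_q^m$ uniformly and $\mathbf e\sim\mathcal N(\mathbf 0,2m^{-2}\mathbf I)$. Set
$$\mathbf b=\mathbf S\mathbf a/q+\mathbf e+\mathbf i_1/2 \bmod 1,$$
and output $\mathbf c=(\mathbf a,\lfloor q\mathbf b\rceil\bmod q)$. Since $v_1=1$, the vector $\mathbf u=-\mathbf S^\top\mathbf v$ is uniform for every $\mathbf v$, so $\mathbf s$ is a uniform key.

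For $2\le l\le m$ put $\mathbf h_l=\mathbf i_l-v_l\mathbf i_1$. Then $\mathbf v^\top\mathbf h_l=0$ and $\|\mathbf h_l\|_2^2=2$. In *hybrid $l$* we add $\sum_{i=2}^lU_i\mathbf h_i$ to $\mathbf b$ before rounding, where the $U_i$ are uniform modulo 1 and fresh for each sample. Hybrid 1 is $\mathcal R_{\mathbf S}$.

*Consecutive hybrids are indistinguishable.* Choose $\mathbf S_0$ and $\mathbf v$ uniformly and publish the key $(-\mathbf S_0^\top\mathbf v,\mathbf v)$. From each LWE challenge $(\mathbf a,\zeta)$, form
$$\mathbf b=\mathbf S_0\mathbf a/q+\zeta\mathbf h_l+\mathbf f+\mathbf i_1/2+\sum_{i=2}^{l-1}U_i\mathbf h_i,\qquad \mathbf f\sim\mathcal N\big(\mathbf 0,\,m^{-2}(2\mathbf I-\mathbf h_l\mathbf h_l^\top)\big).$$
The covariance is positive semidefinite because $\|\mathbf h_l\|_2^2=2$.

If $\zeta=\boldsymbol\sigma^\top\mathbf a/q+e$, this is hybrid $l-1$ with $\mathbf S=\mathbf S_0+\mathbf h_l\boldsymbol\sigma^\top$ and $\mathbf e=\mathbf f+e\mathbf h_l$. The published key is correct because $\mathbf S^\top\mathbf v=\mathbf S_0^\top\mathbf v$.

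If $\zeta$ is uniform, it has the law of $U_l+e$, and we obtain hybrid $l$ with $\mathbf S=\mathbf S_0$.

*The last hybrid is masked.* In hybrid $m$, the coordinates $b_2,\dots,b_m$ are independent, uniform, and independent of $(\mathbf a,\mathbf e)$. Moreover,
$$\mathbf v^\top\mathbf b=-\mathbf u^\top\mathbf a/q+\mathbf v^\top\mathbf e+1/2 \pmod 1 .$$
For $l\ge2$ write $qb_l=\lfloor qb_l\rceil+\xi_l$. The rounded value modulo $q$ and the remainder $\xi_l$ are independent and uniform. Solving for $b_1$ and rounding gives
$$\mathbf s^\top\mathbf c=\Big\lfloor q/2+q\,\mathbf v^\top\mathbf e-\sum_{l\ge2}v_l\xi_l\Big\rceil \pmod q .$$
This has law $\nu_0$. It is independent of the coordinates of $\mathbf c$ other than coordinate $m+1$, and those are uniform. So hybrid $m$ is $\mathcal M_{\mathbf s}$ with $\nu_0$ in place of $\nu$.

Finally, the value in Eq. (1) lies in $[q/3,2q/3]$ whenever $|e|\le1/8$ and $m\ge12$. Hence $\nu$ and $\nu_0$ are within total variation distance $2\exp(-m/256)=\mathrm{negl}(d)$. $\square$

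### Two facts about masked strings

Put $\psi_{\mathbf s}(\mathbf c)=q\,\nu(\mathbf s^\top\mathbf c\bmod q)-1$. Then $\mathcal M_{\mathbf s}$ has density $1+\psi_{\mathbf s}$ with respect to $\mathcal U$.

**Lemma A.1.** We have $|\psi_{\mathbf s}|\le q$ and $\mathbf E_{\mathcal U}\psi_{\mathbf s}^2\le q$. For distinct keys, $\mathbf E_{\mathcal U}\psi_{\mathbf s}\psi_{\mathbf s'}=0$.

*Proof.* The first bound is immediate. Under $\mathcal U$, the value $\mathbf s^\top\mathbf c$ is uniform, so $\mathbf E\psi_{\mathbf s}=0$ and $\mathbf E\psi_{\mathbf s}^2=q\sum_\tau\nu(\tau)^2-1\le q$. Every key has coordinate $m+1$ equal to 1, so two distinct keys are linearly independent modulo $q$. Their inner products with a uniform string are therefore independent. $\square$

**Lemma A.2.** Fix a function $F$ from blocks to $[0,1]$. Let $\mathbf E_HF$ be its mean on $H_{\mathbf s}$, and $\mathbf E_{\mathcal M}F$ its mean on blocks masked with $\mathbf s$. With probability $1-o(1)$ over a uniform key, uniformly in $F$,
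$$(1-\mathbf E_HF)+G\,\mathbf E_{\mathcal M}F\ge\tfrac12 .$$

*Proof.* Let $\bar F$ be the mean of $F$ on uniform blocks. Since $H_{\mathbf s}$ has mass $1/G$, we have $\mathbf E_HF\le G\bar F$. Also $\mathbf E_{\mathcal M}F-\bar F$ is the uniform mean of $F\psi_{\mathbf s}$. By Lemma A.1 and Bessel's inequality,
$$\sum_{\mathbf s}(\mathbf E_{\mathcal M}F-\bar F)^2\le q .$$
So $\bar F\le\mathbf E_{\mathcal M}F+1/(2G)$ for all but $4G^2q=\mathrm{poly}(m)$ keys. There are at least $2^{m-1}$ keys in total. $\square$

### Proof of Theorem 4.1

By fixing its coins, we may assume that $C$ is deterministic. Let $\pi_i$ be its acceptance probability when the first $i$ strings are masked and the rest are uniform. We bound $|\pi_i-\pi_{i-1}|$.

Both probabilities come from tests applied to $(\mathbf s,\mathbf c_1,\dots,\mathbf c_{i-1})$. Each test samples the remaining strings and runs $\mathcal A$ and $C$, so this step uses the efficiency of $\mathcal A$. By Proposition 3.1, both probabilities change negligibly if we take $\mathbf s=(-\mathbf S^\top\mathbf v,\mathbf v)$ and draw the first $i-1$ strings from $\mathcal R_{\mathbf S}$.

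After this change, condition on $\mathbf S$ and on all strings except the $i$-th. These are independent of $\mathbf v$. Write $\mathcal A(\mathbf c)$ for the output when the $i$-th string is $\mathbf c$. The conditional difference of the two probabilities is
$$\Delta=\mathbf E_{\mathbf v}\,\mathbf E_{\mathbf c\sim\mathcal U}\big[C(\mathbf s,\mathcal A(\mathbf c))\,\psi_{\mathbf s}(\mathbf c)\big].$$

Let $M=\mathrm{poly}(d)$, so that $M\le2^{m-1}$ for large $d$. Draw $M$ values of $\mathbf v$ uniformly without replacement, and let $\mathbf s^{(1)},\dots,\mathbf s^{(M)}$ be the corresponding distinct keys. For a message $o$, define
$$Z(o,\mathbf c)=\frac1M\sum_{a=1}^MC(\mathbf s^{(a)},o)\,\psi_{\mathbf s^{(a)}}(\mathbf c).$$
Then $\Delta=\mathbf E\,Z(\mathcal A(\mathbf c),\mathbf c)$.

Now fix the $M$ keys. By Lemma A.1, $|Z|\le q$, and for every fixed $o$,
$$\mathbf E_{\mathbf c\sim\mathcal U}\,Z(o,\mathbf c)^2\le q/M. \tag{2}$$
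For fixed strings $\mathbf c,\mathbf c'$, apply privacy to the test that accepts $o$ with probability $|Z(o,\mathbf c)|/q$. This gives
$$\mathbf E|Z(\mathcal A(\mathbf c),\mathbf c)|\le e^\epsilon\,\mathbf E|Z(\mathcal A(\mathbf c'),\mathbf c)|+q\delta .$$
Average over independent uniform $\mathbf c,\mathbf c'$. On the right the message is independent of $\mathbf c$, so Eq. (2) yields
$$|\Delta|\le e^\epsilon\sqrt{q/M}+q\delta .$$

Summing over $i$ bounds the advantage by $ne^\epsilon\sqrt{q/M}+nq\delta+\mathrm{negl}(d)$. We have $ne^\epsilon\sqrt q=\mathrm{poly}(d)$, and $M$ was an arbitrary polynomial, so the theorem follows. $\square$

The negligible term is uniform over algorithms and tests that obey common size and privacy bounds, since the argument applies to the worst choice for each $d$.

### Proof of Theorem 4.2

Define $\Pi'$ by running the protocol with one change: in round $t$, every link $L_j$ with $j\ge t$ is blank. The other links of round $t$ involve only $\mathbf s_1,\dots,\mathbf s_t$. By induction, the law of $\Pi'_t$ given the keys depends only on $\mathbf s_1,\dots,\mathbf s_t$. Since there are fewer than $r$ rounds, the first claim follows.

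For the second claim, we pass from $\Pi$ to $\Pi'$ in steps. Process the rounds $t=1,\dots,R$ in order. Within round $t$, make the copies of $L_j$ blank for one $j\in\{t,\dots,r\}$ at a time.

Consider the step $(t,j)$, and let $P_k$ be the party with $k\equiv j\pmod2$. Condition on

- all keys other than $\mathbf s_j$,
- the transcript of the first $t-1$ rounds, and
- all coins and strings used to generate $D_{k,t}$, except the $\kappa n$ strings used in its copies of $L_j$.

The earlier rounds have already been changed and $j\ge t$, so their transcript is independent of $\mathbf s_j$ given the other keys. The conditioned strings are uniform or masked with other keys. Hence $\mathbf s_j$ is still uniform.

The only link whose map takes $\mathbf s_j$ as an argument is $L_{j-1}$, which belongs to the other party. The message of $P_k$ is therefore an efficient randomized function of the $\kappa n$ strings alone. This function is $(\epsilon,\delta)$-private, because changing one string changes at most one record.

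Given this message and $\mathbf s_j$, one can efficiently generate the other message of round $t$, run all later rounds, and apply the final test. Here we use the single-pass condition: nothing later needs $D_{k,t}$ or the coins used with it. By Theorem 4.1, the step changes the acceptance probability by at most $\kappa nq\delta+\mathrm{negl}(d)$.

There are at most $Rr$ steps, and $Rn\delta\le1/d$. The total is at most $r\kappa q/d+\mathrm{negl}(d)$. $\square$

### Proof of Theorem 5.1

*The examples.* Write a block $z$ in binary, and let $\Phi(z)$ list all products of at most two of its bits, including the constant 1. This vector has $O(m^2\log^2m)\le m^3$ entries. Reserve $r$ disjoint groups of coordinates of that size.

Party $P_k$ picks a uniform $j\in\{0,\dots,r\}$ with $j\equiv k\pmod 2$ and takes $L_j$ from Procedure 1. For each block $z_i$ of this link, it places $\Phi(z_i)$ in group $i$. All other coordinates are zero, and the label is $(-1)^j$. Since $r$ is odd, $j$ is uniform on $\{0,\dots,r\}$ under $\mathcal Q$.

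For a weight vector with groups $\mathbf w_j$, put $p_j(z)=(-1)^j\mathbf w_j^\top\Phi(z)$ and $p_0=p_{r+1}=0$. An example from link $j$ satisfies
$$y\mathbf w^\top\mathbf x=p_j(z_j)-p_{j+1}(z_{j+1}). \tag{3}$$

*Separability.* Take
$$p_j=A_jT_j^2-j,\qquad A_j=(r+1)G^{2(r-j)},\qquad 1\le j\le r.$$
We check that Eq. (3) is at least 1 on every example.

- On $L_0$ it equals 1.
- On $L_r$ it is at least $A_r-r=1$.
- If $1\le j<r$ and $z_j\in H_j$, it equals 1 by (a).
- If $1\le j<r$ and $z_j\notin H_j$, it is at least $A_j-A_{j+1}G^2+1=1$.

As a linear form in the bits, $T_j$ has coefficients of magnitude at most $G$. So $T_j^2$ has coefficients of magnitude at most $2G^2$, and every weight has magnitude at most $2(r+1)G^{2r}$. Thus $\sqrt d\,\|\mathbf w\|_2\le2d(r+1)G^{2r}\le d^2m^{11r}$, which gives the margin.

*The output on $\Pi'$ is inaccurate.* Let $\mathbf w$ be the output computed from $\Pi'$, and let $\mathrm{err}_j$ be its error on link $j$. Put $F(z)=\mathbf 1[p_r(z)\le0]$. Link $r$ has label $-1$, so $\mathrm{err}_r=\mathbf E_{\mathcal M}F$ for the key $\mathbf s_r$.

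Draw $z_j$ uniformly from $H_j$, independently for $j=1,\dots,r$. If the examples formed from $z_1,(z_1,z_2),\dots,(z_{r-1},z_r)$ are all classified correctly, Eq. (3) gives
$$0\ge p_1(z_1)\ge\dots\ge p_r(z_r),$$
and so $F(z_r)=1$. By (b) and a union bound,
$$1-\mathbf E_HF\le\mathrm{err}_0+G^2\sum_{j=1}^{r-1}\mathrm{err}_j .$$
By Theorem 4.2, $F$ is independent of $\mathbf s_r$. Lemma A.2 then gives $G^2\sum_{j=0}^r\mathrm{err}_j\ge1/2$ with probability $1-o(1)$. In that event, the error on $\mathcal Q$ is at least
$$\frac1{2(r+1)G^2}\ge\frac1{256\,rm^{10}}\ge\frac{m}{256\,d}\ge\frac2d .$$

*Transfer to $\Pi$.* Given the keys and a transcript, a test can compute the output and estimate its error from $d^3$ fresh examples. Let it accept when the estimate is below $3/(2d)$. By Hoeffding's inequality, it accepts $\Pi'$ with probability $o(1)$. Since $rq/d=o(1)$, Theorem 4.2 gives the same for $\Pi$.

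The test accepts an output of error at most $1/d$ with probability $1-o(1)$. Such an output therefore occurs with probability $o(1)$ on average over the keys, and hence for some fixed choice of keys. $\square$

### Proof of Corollary 5.2

Scale the separator to have norm $2\ln(d)/\gamma$. Then $y\mathbf w^\top\mathbf x/\sqrt d\ge2\ln d$ on every example, so
$$\min J\le(1+2\ln^2d)/d^2 .$$
A misclassified example has loss at least $\phi(0)\ge\ln2$. An output with error above $1/d$ therefore has $J\ge(\ln2)/d$. The difference exceeds $1/(2d)$ for large $d$. $\square$

### Proof of Theorem 5.3

*The examples.* Each party now concatenates all of its links from Procedure 1. Since $r$ is odd, either party obtains exactly one block $z_j$ for each $j=1,\dots,r$. The example of $P_k$ is $(\Phi(z_1),\dots,\Phi(z_r))$, padded with zeros, with label $(-1)^k$.

*Separability.* Consider the first $j$ with $z_j\notin H_j$. For $P_0$, property (a) and $z_1\in H_1$ show that this index is even or does not exist. For $P_1$, property (a) and $z_r\notin H_r$ show that it exists and is odd.

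Let $A_j=2(2G^2)^{r-j}$. Downward induction gives $A_j\ge2+G^2\sum_{i>j}A_i$. Hence
$$1+\sum_{j=1}^r(-1)^jA_jT_j(z_j)^2$$
has the sign of the label and magnitude at least 1. Its coefficients have magnitude at most $2(2G^2)^r\le2d$, so the margin is at least $1/(2d^2)\ge d^{-3}$.

*The error.* Let $h$ be the output on $\Pi'$. Let $F(z)$ be the probability that $h$ predicts $+1$ when $z_r=z$ and the blocks $z_j$, $j<r$, are independent and uniform on $H_j$. By Theorem 4.2, $F$ is independent of $\mathbf s_r$.

Each party has $(r-1)/2$ links with two blocks. By (b), the errors of $h$ on $\mathcal Q_0$ and $\mathcal Q_1$ are at least
$$G^{1-r}(1-\mathbf E_HF)\qquad\text{and}\qquad G^{1-r}\,\mathbf E_{\mathcal M}F,$$
respectively. By Lemma A.2, with probability $1-o(1)$ the error on $\mathcal Q$ is at least $G^{-r}/4\ge1/(4\sqrt d)\ge2/d$. The transfer step in the proof of Theorem 5.1 now applies unchanged. $\square$

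### Proof of Theorem 6.1

*The chain.* Write the key $\mathbf s_j$ as a word $\omega_j$ of $\kappa=2m\lceil\log_2q\rceil$ bits. Let $L_0=\omega_1$, and let $L_r$ be empty.

For $1\le j<r$, the link $L_j$ consists of $\kappa$ strings masked with $\mathbf s_j$. We add $(q-1)/2$ to coordinate $m+1$ of the $i$-th string when bit $i$ of $\omega_{j+1}$ is 1. Blank links are uniform, so this is a chain of width $\kappa$. A record of $P_k$ consists of $k$ and all links of that parity, which take $O(r\kappa^2)\le d$ bits.

Read any word $\omega\in\{0,1\}^\kappa$ as a vector in $\mathbb Z_q^{2m}$, and define a word $\mathrm{dec}_j(\omega)$ from $L_j$. Its bit $i$ is 0 exactly when the inner product of that vector with the $i$-th string lies in $[q/3,2q/3]$ modulo $q$. Every record drawn from the chain has $\mathrm{dec}_j(\omega_j)=\omega_{j+1}$.

*The code.* Let $\theta=1/(4r^2)$, and let $p$ be the least prime above $256\kappa/\theta^6$. Regard $\omega$ as the coefficient list of a polynomial of degree less than $\kappa$ over $\mathbb F_p$. Let $\mathbf g_\omega\in\mathbb R^{p^2}$ be the indicator of its graph, divided by $\sqrt p$. These are nonnegative unit vectors, and distinct ones have inner product at most $\kappa/p\le\theta$.

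**Claim.** For $\|\mathbf a\|_2\le1$, all $\omega$ with $\mathbf g_\omega^\top\mathbf a>\theta$ can be listed in polynomial time. In particular, there are $\mathrm{poly}(d)$ of them.

To see this, let $E\subseteq\mathbb F_p^2$ be the set of coordinates where $\mathbf a$ is at least $\theta/(2\sqrt p)$. Then $|E|\le4p/\theta^2$. Graph points outside $E$ contribute at most $\theta/2$ to $\mathbf g_\omega^\top\mathbf a$. If $t$ graph points lie in $E$, they contribute at most $\sqrt{t/p}$. Hence
$$t>\theta^2p/4\ge2\sqrt{\kappa|E|}.$$
For any threshold above $\sqrt{\kappa|E|}$, the algorithm of [25] lists in polynomial time all polynomials of degree at most $\kappa$ that pass through that many points of $E$. This proves the claim.

*The sets.* Split $\mathbf w$ into groups $\mathbf w_1,\dots,\mathbf w_r\in\mathbb R^{p^2}$ and unused coordinates. This is possible since $rp^2=O(\kappa^2r^{25})\le d$. Let $K_x$ consist of the nonnegative $\mathbf w$ in the unit ball that satisfy the constraints of the links in $x$:
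$$L_0:\quad \mathbf g_{\omega_1}^\top\mathbf w_1\ge r^{-1/2},$$
$$L_j\ (1\le j<r):\quad \mathbf g_\omega^\top\mathbf w_j-\mathbf g_{\mathrm{dec}_j(\omega)}^\top\mathbf w_{j+1}\le\theta\quad\text{for all }\omega .$$

For $\mathbf w\ge0$, a violated constraint of $L_j$ has $\mathbf g_\omega^\top\mathbf w_j>\theta$. So the claim gives an efficient separation oracle. Each $K_x$ also contains a ball of inverse polynomial radius: center it at a small positive vector, with $0.8\,\mathbf g_{\omega_1}$ added to the first group if $x$ contains $L_0$. The ellipsoid method [26] therefore computes $\mathrm{dist}(\mathbf w,K_x)$ in time polynomial in $d$ and the number of bits of precision.

The unit vector $r^{-1/2}(\mathbf g_{\omega_1},\dots,\mathbf g_{\omega_r})$ lies in $K_x$ for every record drawn from the chain. It meets the constraint of $L_0$ with equality. In a constraint of $L_j$, the left side is 0 for $\omega=\omega_j$ and at most $\kappa/p\le\theta$ otherwise. So the optimal risk is zero.

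*The risk.* For the output $\mathbf w$, put $a_0=r^{-1/2}$ and $a_j=\mathbf g_{\omega_j}^\top\mathbf w_j$. On $\Pi'$, the output is independent of $\omega_r$, which is uniform on at least $2^{m-1}=d^{\omega(1)}$ words. By the claim, $a_r\le\theta$ with probability $1-o(1)$. This event can be tested and $r\kappa q/d=o(1)$. By Theorem 4.2 the same holds on $\Pi$, and hence for some fixed choice of keys.

The links of one party constrain disjoint groups of coordinates. Keeping only the constraints with $\omega=\omega_j$, whose normals have length at most $\sqrt2$, shows that every record of $P_k$ satisfies
$$\mathrm{dist}(\mathbf w,K_x)^2\ge B_k^2:=\frac12\sum_{\substack{0\le j<r\\ j\equiv k\ (\mathrm{mod}\ 2)}}(a_j-a_{j+1}-\theta)_+^2 .$$
Suppose $a_r\le\theta$. The Cauchy–Schwarz inequality and $(r+1)\theta\le r^{-1/2}/2$ give
$$B_0^2+B_1^2\ge\frac{(a_0-a_r-r\theta)_+^2}{2r}\ge\frac1{8r^2}.$$
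The two risks are therefore at least $(B_0+B_1)/2\ge1/(6r)$ and $(B_0^2+B_1^2)/4\ge1/(32r^2)$. $\square$

### Proof of Proposition 6.2

We use the following result of Lan [27]. For an $L$-smooth convex function on the unit ball, $R$ steps of accelerated stochastic approximation, with unbiased gradient estimates of variance at most $V$, give expected suboptimality $O(L/R^2+\sqrt{V/R})$.

In each round, each party publishes the average gradient of its fresh batch at the current query point, plus noise $\boldsymbol\rho$ with density proportional to $\exp(-n\|\boldsymbol\rho\|_2/4)$. The average has $L_2$ sensitivity at most $4/n$, so the message is $(1,0)$-private.

The mean of the two messages is an unbiased gradient estimate with $V=O(1/n+d^2/n^2)$. Taking $n=dR^3$ gives excess risk $O(L/R^2)$ for $L\ge1$, which proves the smooth case.

For a 1-Lipschitz loss, apply this to the Moreau envelope
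$$\min_{\mathbf w'}\Big\{f(\mathbf w';x)+\tfrac R2\|\mathbf w-\mathbf w'\|_2^2\Big\}.$$
It is convex, 1-Lipschitz and $R$-smooth, and lies within $1/(2R)$ of $f$. Its gradient is computable to any precision by convex minimization [26]. The excess risk is $O(R/R^2)+1/(2R)=O(1/R)$. $\square$
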